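# A Short Proof That Conflict-Based Min-Cost Flow Is Correct, Complete and Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the CBM (Conflict-Based Min-Cost-Flow) algorithm of Ma and Koenig, which minimizes the makespan for the TAPF (combined target-assignment and path-finding) problem. Their proof that CBM is correct, complete and optimal rests on seven properties. We give a proof that consists of one property of the low-level search and two short paragraphs about the high-level search. It omits the lower-bound lemma on which the usual analyses of conflict-based search are built. The setting is the original one: a finite graph, distinct start vertices, distinct targets, and a time limit for the low level that bounds the optimal makespan if a solution exists. The proof allows any tie-breaking rule, any choice of collision and any non-negative edge weights.

**Keywords:** conflict-based search; multi-agent path finding; network flow; target assignment

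## 1. Introduction

Robots in an automated warehouse [10] are often interchangeable within a group but not across groups. A planner then has to decide both which robot goes where and how the robots avoid each other. The **TAPF problem** [4] models this situation. Every team of agents has to occupy its own set of targets, collisions are forbidden, and the last agent should finish as early as possible.

Ma and Koenig [4] solve this problem with the **CBM algorithm**, which plans for one team at a time with a flow computation and branches on collisions between teams. Their main theorem (Theorem 3 in [4]) states that CBM is correct, complete and optimal. We give a simpler proof of that theorem for the same algorithm.

### 1.1 Related Work

Two kinds of earlier arguments are relevant:

- **Flow arguments** translate paths into flows on a time-expanded network. The network and the translation are due to Yu and LaValle [7, 8] and were adapted to teams and constraints in [4]. Our Property 1 is a version of this translation, which we prove in full.

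- **Search arguments** for CBS (conflict-based search) follow Sharon et al. [5]. A *lower-bound lemma* says that the key of every node is at most the cost of every solution that obeys its constraints. A *coverage lemma* says that every solution obeys the constraints of some node in the queue. Tang et al. [6] use this scheme for a variant of TAPF with a different objective. Yehoshua, Felner and Stern [11] use it for a variant of CBS that, unlike CBS itself, always terminates on unsolvable instances.

In CBS, the lower-bound lemma is easy because the low level returns cheapest paths. The low level of CBM need not return a cheapest plan for a team. Ma and Koenig therefore recover the lemma by an induction that compares the best solutions available at a node and at its parent. This is the longest part of their analysis, and we know of no different proof for CBM.

The invariant that we use instead is an old idea. It goes back to the analysis of A\* by Hart, Nilsson and Raphael [2]. It appears as a consequence of the lower-bound and coverage lemmas in the proof sketch of Theorem 2 in [11]. Kottinger, Almagor and Lahijanian [3] likewise follow one fixed solution down the search tree to prove completeness. The termination argument by non-repeating constraints is that of [4], with one step supplied.

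### 1.2 Contribution

We show that CBM maintains the following invariant directly, so that neither lemma is needed. If an optimal solution has makespan $x$ within the time limit, then the queue always contains a node whose key is at most $x$ and whose constraints this solution obeys. The only reason is that the flow test with $x$ time steps cannot fail for such a node. Completeness and optimality then follow together. The proof uses no result of [4] and cites only two textbook facts about flows.

## 2. TAPF

In this section, we fix the notation and describe the network on which CBM computes flows.

### 2.1 Definition

An instance consists of a finite undirected graph $G=(V,E)$ and $K$ teams. Team $i$ has $K_i$ agents, each with a start vertex, and $K_i$ targets. As in [4], all start vertices are distinct and all targets are distinct.

A *path* of an agent gives its vertex $l(t)$ at every time $t=0,1,\dots$, beginning with its start vertex. In *step* $t\ge 1$, from time $t-1$ to time $t$, the agent waits or moves along an edge. Two agents *collide at time $t$* if they occupy the same vertex at time $t$ or cross the same edge in opposite directions in step $t$. (We label a move by its arrival time, whereas [4] uses its departure time.)

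A *plan* for a team consists of non-colliding paths for its agents that eventually rest on the targets of the team, one agent on each. Its *cost* is the earliest time from which all these agents rest. The *makespan* of a collection of plans is their largest cost. A *solution* consists of one plan per team such that no two agents collide. It is *optimal* if its makespan is minimal.

There are two kinds of *constraints* on team $i$ with *time* $t$:

1. $(i,v,t)$ forbids its agents to be at $v$ at time $t$.
2. $(i,u,v,t)$ forbids its agents to move from $u$ to $v$ in step $t$.

A collision between teams $i\ne i'$ yields two constraints, namely $(i,v,t)$ and $(i',v,t)$, or $(i,u,v,t)$ and $(i',v,u,t)$. The colliding paths violate both. *Every solution obeys at least one of the two*, since it would otherwise contain that collision.

### 2.2 Time-Expanded Network

The *$T$-step network* for team $i$ has vertices $v_t^{out}$ for $0\le t\le T$ and $v_t^{in}$ for $1\le t\le T$, for all $v\in V$. A source is joined to $s_0^{out}$ for each start vertex $s$ of the team, and $g_T^{out}$ is joined to a sink for each target $g$ of the team. Each step $t=1,\dots,T$ contributes the following edges:

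- For each $v\in V$, there is a *wait edge* $(v_{t-1}^{out},v_t^{in})$ and a *vertex edge* $(v_t^{in},v_t^{out})$.
- For each $\{u,v\}\in E$, there is a *gadget* with two new vertices $w,w'$ and the edges
$$(u_{t-1}^{out},w),\quad (v_{t-1}^{out},w),\quad (w,w'),\quad (w',u_t^{in}),\quad (w',v_t^{in}).$$

(The last edge is misprinted in [4] with $w$ in place of $w'$.) All capacities are one.

A constraint $(i,v,t)$ deletes the vertex edge of $v$ in step $t$. A constraint $(i,u,v,t)$ deletes $(u_{t-1}^{out},w)$ and $(w',v_t^{in})$ from the gadget of $\{u,v\}$ in step $t$. Constraints with times outside $1,\dots,T$ delete nothing.

We use two standard facts [1]. First, for integer capacities and non-negative weights, the successive shortest path algorithm computes an integer maximum flow. Second, in an acyclic network with unit capacities, the integer flows of value $k$ are exactly the sums of $k$ edge-disjoint source-sink paths.

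## 3. Conflict-Based Min-Cost Flow

In this section, we restate CBM and prove the theorem.

### 3.1 High-Level Search of CBM

Each node of the search tree stores a set of constraints, a plan for each team and a key.

**Algorithm 1: High level of CBM, restated from [4]**

```
 1  Root <- a node without constraints
 2  for each team i:
        Root.plan[i] <- Lowlevel(i, Root, 0)
        if the call fails: return "no solution"
 3  Root.key <- makespan of the plans of Root;  queue <- {Root}
 4  while the queue is not empty:
 5      remove a node N with the smallest key from the queue
 6      if the plans of N have no collision: return them
 7      choose a collision of the plans of N
 8      for each of its two constraints c, where c is on team i:
 9          N' <- a copy of N with c added        (a child of N)
10          N'.plan[i] <- Lowlevel(i, N', N.key)
11          if the call succeeds:
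                N'.key <- max(N.key, makespan of the plans of N')
                insert N' into the queue
12  return "no solution"
```

A node is *expanded* when Lines 7–11 are executed for it. Ma and Koenig specify how to break ties on Line 5 and which collision to choose on Line 7. We allow any choices.

### 3.2 Low-Level Search of CBM

CBM has an integer *time limit* $H\ge 0$. The call Lowlevel$(i,N,T_0)$ tries $T=T_0,T_0+1,\dots,H$. For each $T$, it builds the $T$-step network for team $i$, deletes the edges specified by the constraints of $N$ on team $i$, and computes an integer maximum flow of minimal weight.

At the first $T$ for which the flow has value $K_i$, the call decomposes the flow into source-sink paths. It reads the position of an agent at time $t$ from the vertex $v_t^{out}$ on its source-sink path, lets the agents rest after time $T$ and returns the result. If there is no such $T$, the call fails. The weights only select among maximum flows, so we allow any non-negative ones.

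Ma and Koenig choose $H$ to bound the optimal makespan whenever a solution exists, for example with the $O(|V|^3)$ bound of [9]. For $n$ agents, $H=|V|^n$ also works: an optimal solution does not repeat a placement of the agents before it finishes, since the part between the repetitions could be cut out.

### 3.3 Analysis of Properties

We need a single property.

**Property 1.** *Consider a call Lowlevel$(i,N,T_0)$.*

*(a) If it succeeds, then it returns a plan for team $i$ of cost at most $H$ that obeys all constraints of $N$ with times in $1,\dots,T_0$.*

*(b) If $T_0\le x\le H$ for an integer $x$ and some plan for team $i$ of cost at most $x$ obeys the constraints of $N$, then the call returns a plan of cost at most $x$.*

*Reason.* Fix $T$, and call a source-sink path of the $T$-step network a *route*. A route can represent a wait either by a wait edge or by a detour through a gadget. In a family of edge-disjoint routes, every such detour can be replaced by the wait edge. Indeed, wait edges are never deleted, and another route on that wait edge would share the vertex edge that follows it. The replacement does not change the positions of the agents.

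It thus suffices to consider routes without detours. Before any deletions, these correspond one-to-one to the paths that lead from a start vertex of the team to one of its targets and rest there from time $T$ on. In each step, the correspondence is as follows:

| The route uses | exactly if the agent |
|---|---|
| the vertex edge of $v$ | ends the step at $v$ |
| the wait edge of $v$ | waits at $v$ |
| $(u_{t-1}^{out},w)$ in the gadget of $\{u,v\}$ | moves from $u$ to $v$ |
| $(w',v_t^{in})$ in the gadget of $\{u,v\}$ | moves from $u$ to $v$ |
| $(w,w')$ in the gadget of $\{u,v\}$ | moves from $u$ to $v$ or from $v$ to $u$ |

By the table, a route avoids the deleted edges exactly if its path obeys the constraints with times in $1,\dots,T$. Also, two routes from different start vertices share an edge exactly if their agents end some step at the same vertex or cross an edge in opposite directions, that is, collide.

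Hence a flow of value $K_i$ exists exactly if some plan of cost at most $T$ obeys those constraints, and every integer flow of that value yields such a plan. Part (a) follows from $T_0\le T\le H$. Part (b) follows because the test for $T=x$ succeeds unless the call has already returned. ∎

**Theorem 1.** *For every TAPF instance and every time limit $H$, CBM terminates. It returns an optimal solution if a solution of makespan at most $H$ exists, and it returns "no solution" otherwise. In particular, if $H$ bounds the optimal makespan whenever a solution exists, then CBM is correct, complete and optimal.*

*Proof.* By Property 1(a) and Lines 3 and 11, every inserted node $N$ holds a plan for each team, their makespan is at most $N.key$, and $N.key\le H$. So every collision on Line 7 involves two different teams, and Line 6 returns only solutions of makespan at most $H$.

*Termination.* Let a child $N'$ of $N$ receive the constraint $c$ on team $i$. In the plans of $N$, the agents start at distinct vertices and rest on distinct targets from time $N.key$ on. The time of $c$ therefore lies in $1,\dots,N.key$. Keys never decrease from parent to child, so all calls for $N'$ and its descendants have $T_0\ge N.key$. By Property 1(a), the plan of team $i$ obeys $c$ in $N'$ and in all its descendants. Since only violated constraints are added, no branch receives the same constraint twice. Only finitely many constraints have times in $1,\dots,H$, so the binary search tree is finite. Each iteration removes a different node, and CBM terminates. In particular, it returns "no solution" if no solution has makespan at most $H$.

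*Completeness and optimality.* Let $S$ be an optimal solution, with makespan $x\le H$. Call a node a *witness* if $S$ obeys its constraints and its key is at most $x$. By Property 1(b), all calls on Line 2 return plans of cost at most $x$, so the root is inserted and is a witness. When a witness $N$ is expanded, $S$ obeys one of the two new constraints. The call for that child has $T_0=N.key\le x$ and thus returns a plan of cost at most $x$ by Property 1(b). The other plans are unchanged, so the child is inserted and is a witness. Hence the queue contains a witness whenever Line 4 is reached. CBM must therefore stop on Line 6, with a node whose key is at most $x$, and the returned solution is optimal. ∎

## 4. Comparison

In this section, we compare the proof with the earlier ones. Nothing here is needed for Theorem 1.

### 4.1 Alternative Proofs

The table shows what becomes of each part of the original proof.

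| Part of the proof in [4] | In this paper |
|---|---|
| Property 1: flows correspond to plans | Property 1 |
| Property 2: there are finitely many nodes | Termination paragraph |
| Properties 3 and 4: keys are finite and bound the makespans of the stored plans | Opening observation |
| Property 5: nodes are chosen in order of their keys | Not needed |
| Property 6: constraints cannot improve the best solution | Not needed |
| Property 7: every key is a lower bound | Replaced by one flow test for a child of a witness |
| Final argument by contradiction | Not needed |

The usual CBS scheme [5, 6, 11] establishes two statements about all solutions, one of them for all nodes, and then combines them. Our proof establishes one statement about one solution. It never considers the best solution at a node or the cheapest plan for a team, and it needs no lower-bound property for nodes other than witnesses.

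### 4.2 Initial Number of Time Steps

The termination paragraph contains a step that [4] leaves implicit. A $T$-step network ignores constraints with times after $T$, so one has to check that CBM never has such a constraint. This step cannot be dropped, because it depends on starting the low level at the key of the parent.

For example, let $G$ be the path $a-b-c$ and let $H\ge2$. The only agent of team 1 has to move from $a$ to $c$, and the only agent of team 2 has $b$ as both its start vertex and its target. No solution exists, and the plans of the root collide at $b$ at time 1. If Line 10 started at $T_0=0$, then the child with constraint $(2,b,1)$ would obtain the same plan again from the $0$-step network. The same would happen to its child, and so on, and the search would never end.

## 5. Conclusions

We proved the main theorem of Ma and Koenig, under its original assumptions, from one property of the low-level search. The first half of that property keeps constraints from repeating, which gives termination. The second half keeps a witness in the queue, which gives completeness and optimality.
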